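# Maxmin-fair matching by splitting at the average

Claude

*Autonomous unpublished manuscript*

**Abstract.** When not every user in a bipartite graph can be matched, a lottery over matchings can share the risk of being left out. García-Soriano and Bonchi showed that, if the users form one side of the graph, a maxmin-fair lottery can be sampled in $O((|V|^2+|E||V|^{2/3})\log^2|V|)$ expected time. Their proof combines a structure theory of fair decompositions, a simultaneous binary search and a randomized edge-coloring algorithm.

We give a short proof of the same bound, using a classical recursion: try to give all users the same chance by one maximum flow, and split the graph along a minimum cut if this fails. Comparing that cut with two others yields fairness. A potential that drops by a factor of four at each split bounds the recursion depth by $2\log_2|V|$. The only subroutine is maximum flow, for which an appendix proves the required running time by elementary means.

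## 1 Introduction

Suppose that users compete for jobs and that a bipartite graph records who is qualified for what. A maximum matching employs as many users as possible, but the choice among maximum matchings decides who stays unemployed. A *maxmin-fair* lottery makes this choice at random, so that raising one user's chance would always harm another user whose chance is no higher. This is the egalitarian solution of Bogomolnaia and Moulin [3].

The main theorem of García-Soriano and Bonchi [14] states that, with $n$ vertices, $m$ edges and the users on one side, this lottery can be sampled in $O((n^2+mn^{2/3})\log^2 n)$ expected time. Their analysis first characterizes the optimum. It uses a weighted form of Hall's theorem, an equivalence between maxmin and minmax fairness for matroids, and a chain theorem for "fairly isolated" sets. Their algorithm locates these sets by binary search, computes a flow inside each resulting block, and colors the edges of a multigraph.

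**Splitting at the average.** A more direct plan is to offer each of $l$ users an equal share $r/l$ of the $r$ jobs. A maximum flow either realizes the offer or exposes a group with too few neighbors. In the second case, we give that group its neighbors and treat the two parts separately.

**Example 1.** Let users $u_1,u_2,u_3$ accept only job $j_1$, let $u_4,u_5$ accept $j_1,j_2$, and let $u_6$ accept $j_2,j_3$. The offer $3/6$ fails, and a minimum cut separates $\{u_1,u_2,u_3,j_1\}$. In the remainder the offer $2/3$ fails, and a minimum cut separates $\{u_4,u_5,j_2\}$. Equal sharing now succeeds in all three parts, giving probabilities $1/3$, $1/2$ and $1$.

This is Fujishige's decomposition method [9]. The implementation in [14] also uses this rule, because it is faster in practice, although the authors caution that their bound on the number of flows may not survive the change. We show that it does, and that the rule can be analyzed without first characterizing the optimum.

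**Overview of our contributions.**

- We reprove the main theorem of [14], with the algorithm just described, in four short lemmas (Section 3). The proof needs no matroid theory, parameter search or edge-coloring algorithm. It covers every bipartite graph with the users on one side, without preprocessing.
- We bound the recursion depth by $2\log_2 n$, whichever minimum cuts are chosen (Lemma 2).
- We recover, within the same time, the explicit lists of matchings that [14] also produces (Section 4). Only this supplement uses an edge-coloring algorithm.

The techniques have classical antecedents, which are credited in Section 5.

## 2 Problem definition

Let $G=(V,E)$ be a simple bipartite graph with $V=L\,\dot\cup\,R$, $n=|V|\ge2$ and $m=|E|$. The vertices of $L$ are *users* and those of $R$ are *jobs*. We write $G[P]$ for the subgraph induced by $P\subseteq V$. For a distribution $D$ over matchings, $D[u]$ is the probability that $u$ is covered.

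**Definition 1 (Maxmin-fairness [14]).** A distribution $F$ over matchings is *maxmin-fair* if, for every distribution $D$ over matchings and every $u\in L$,
$$D[u]>F[u]\quad\Longrightarrow\quad D[v]<F[v]\le F[u]\ \text{ for some } v\in L.$$

**Problem 1 (One-sided fair bipartite matching).** Given $G$, output a random matching whose distribution is maxmin-fair.

We charge unit time for operations on $O(\log n)$-bit integers and for a uniform draw from $\{1,\dots,d\}$ with $d\le n$. Our bounds then hold in the worst case. With fair coins and rejection sampling, they hold in expectation.

**Flows.** For a bipartite graph $H$, let $N(H;\alpha,\beta)$ be the network with an arc of capacity $\alpha$ from a source $s$ to each left vertex, and an arc of capacity $\beta$ from each right vertex to a sink $t$. The edges of $H$ are directed from left to right and have infinite capacity.

We identify $X\subseteq V(H)$ with the cut whose source side is $X\cup\{s\}$. Its capacity is finite exactly when $X$ is *closed*, meaning that $X$ contains all neighbors of its left vertices.

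As in [14], maximum flow in these networks is a subroutine.

**Proposition 1.** *If $H$ has $n$ vertices and $m$ edges, and $\alpha,\beta\in\{0,\dots,n\}$, then an integral maximum flow and a minimum cut in $N(H;\alpha,\beta)$ can be found in $O((n^2+mn^{2/3})\log 2n)$ time.*

Stronger bounds are known: maximum flow with $M$ arcs and polynomially bounded integer capacities takes deterministic time $M^{1+o(1)}$ [4]. We do not need that result, since Appendix A proves Proposition 1 directly.

## 3 A simple algorithm for maxmin-fair matching

**Theorem 1.** *The one-sided fair bipartite matching problem can be solved in $O((n^2+mn^{2/3})\log^2 n)$ time.*

### 3.1 Overview of our techniques

Step 1 partitions $V$ into blocks, each with a flow that shares its jobs equally among its users. Step 2 rounds each flow to a random matching. Step 3 returns the union of these matchings.

We measure a nonempty set $P\subseteq V$ by its *job fraction*
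$$\theta(P)=\frac{|P\cap R|}{|P|}\in[0,1].$$
This orders sets in the same way as the number of jobs per user, and it remains finite when there are no users.

### 3.2 Step 1: Splitting the graph into blocks

> **Algorithm 1.** $\mathrm{Decompose}(P)$
>
> 1. Let $l=|P\cap L|$ and $r=|P\cap R|$. Find an integral maximum flow $f$ in $N(G[P];r,l)$.
> 2. If $f$ has value $lr$, output the *block* $P$ together with $f$.
> 3. Otherwise take any minimum cut $X$. Call $\mathrm{Decompose}(X)$ and then $\mathrm{Decompose}(P\setminus X)$.

A closed set $X$ of $G[P]$ has capacity
$$r\,(l-|X\cap L|)+l\,|X\cap R|\;=\;lr+|P|\,\bigl(|X\cap R|-\theta(P)|X|\bigr).\tag{1}$$
Both $\emptyset$ and $P$ have capacity $lr$, whereas the cut in line 3 has smaller capacity. Every split is therefore proper, and the recursion terminates.

Let $B_1,\dots,B_k$ be the blocks produced by $\mathrm{Decompose}(V)$, in order of output.

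**Lemma 1.** *The blocks have the following properties.*

*(a) No edge joins a user in $B_i$ to a job in $B_j$ with $j>i$.*

*(b) $\theta(B_1)\le\dots\le\theta(B_k)$.*

*(c) When $P$ is split along $X$, the blocks in $X$ have job fraction at most $\theta(P)$, and those in $P\setminus X$ have job fraction at least $\theta(P)$.*

*Proof.* Part (a) holds because the cut that separates $B_i$ from $B_j$ is closed and contains $B_i$.

Suppose $P$ is split along $X$. Let $B_i$ be the last block in $X$, so that $B_{i+1}$ is the first in $P\setminus X$. By (a), the sets $X\setminus B_i$ and $X\cup B_{i+1}$ are closed in $G[P]$. By (1), their capacities exceed that of $X$ by
$$|P||B_i|\bigl(\theta(P)-\theta(B_i)\bigr)\qquad\text{and}\qquad|P||B_{i+1}|\bigl(\theta(B_{i+1})-\theta(P)\bigr).$$
Since $X$ is a minimum cut, $\theta(B_i)\le\theta(P)\le\theta(B_{i+1})$. Every pair of consecutive blocks arises in this way at some split. This gives (b), and then (c). ∎

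**Lemma 2.** *The recursion has depth at most $2\log_2 n$, where the initial call has depth $0$.*

*Proof.* Give each vertex $v\in B_i$ the value $x_v=\theta(B_i)$. Every set $P$ in the recursion is a union of blocks, so the average of its values is $\theta=\theta(P)$. Let $a$ and $b$ be its least and greatest values, and put
$$\Phi(P)=\sum_{v\in P}(x_v-a)\cdot\sum_{v\in P}(b-x_v)=|P|^2(\theta-a)(b-\theta).$$
In particular, $\Phi(V)\le n^2/4$.

Suppose $P$ is split into $X$ and $Y=P\setminus X$. By Lemma 1(c), the values in $X$ lie in $[a,\theta]$ and those in $Y$ lie in $[\theta,b]$. The first sum defining $\Phi(X)$ is therefore at most $|X|(\theta-a)$. The second is at most
$$\sum_{v\in X}(\theta-x_v)=\sum_{v\in Y}(x_v-\theta)\le|Y|(b-\theta),$$
where the equality holds because $\theta$ is the average. As $|X||Y|\le|P|^2/4$, we get $\Phi(X)\le\Phi(P)/4$. Symmetrically, $\Phi(Y)\le\Phi(P)/4$.

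Moreover, $X$ has capacity below $lr$, so (1) gives $\theta(X)<\theta$. The values in $P$ are thus not all equal, and both sums defining $\Phi(P)$ are positive. They equal $r-|P|a$ and $|P|b-r$, which are fractions with denominators at most $n$. Hence $\Phi(P)\ge n^{-2}$.

A split at depth $j$ therefore requires $n^{-2}\le n^2/4^{j+1}$, that is, $j+1\le2\log_2n$. ∎

### 3.3 Step 2: Drawing a matching in each block

Call a weighting of the edges by nonnegative integers *$d$-regular* if the weights at every vertex sum to $d$.

**Lemma 3.** *Given a $d$-regular weighting $w$ of a bipartite graph, with $d\ge1$, we can draw a perfect matching that contains each edge $e$ with probability $w(e)/d$. This takes at most $2\log_2d$ rounds, each using at most one maximum flow and linear additional time.*

*Proof.* While $d>1$, find a $c$-regular weighting $g\le w$ as follows.

- If $d$ is even, let $c=d/2$. Every vertex meets an even number of edges of odd weight, so these edges split into cycles, all of even length. Obtain $g$ from $w/2$ by rounding alternately up and down around each cycle.
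- If $d$ is odd, let $c=1$, and let $H$ consist of the edges of positive weight. Then $w/d$ defines a flow in $N(H;1,1)$ saturating all source and sink arcs. An integral maximum flow therefore gives a perfect matching $g$ of $H$.

Replace $(w,d)$ by $(g,c)$ with probability $c/d$, and by $(w-g,d-c)$ otherwise. The expectation of $w/d$ is preserved, since
$$\frac cd\cdot\frac gc+\frac{d-c}d\cdot\frac{w-g}{d-c}=\frac wd.$$
Every two rounds at least halve $d$. When $d=1$, the weighting is a perfect matching, which we return. ∎

Now let $B$ be a block with $l$ users and $r$ jobs, and put $d=\max(l,r)$. Its flow $f$ has value $lr$, so it sums to $r$ at each user and to $l$ at each job.

Take $G[B]$ weighted by $f$, together with a disjoint copy whose sides are exchanged. Join each user to its copy with weight $d-r$, and each job to its copy with weight $d-l$. This graph is bipartite and its weighting is $d$-regular. Apply Lemma 3 and keep only the chosen edges of $G[B]$. They form a matching that covers each user in $B$ with probability
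$$r/d=\min(1,r/l).\tag{2}$$

### 3.4 Step 3: Taking the union

The blocks are disjoint, so the union of their matchings is a matching of $G$. Let $F$ be its distribution.

**Lemma 4.** *The distribution $F$ is maxmin-fair.*

*Proof.* Let $B_j$ have $l_j$ users and $r_j$ jobs. Suppose that $D[u]>F[u]$ for a user $u\in B_i$. Then $F[u]<1$, so $r_i<l_i$. By Lemma 1(b) and (2), for every $j\le i$ we have $r_j<l_j$, and each user $v\in B_j$ has $F[v]=r_j/l_j\le F[u]$.

Let $S$ be the set of users in $B_1\cup\dots\cup B_i$. By Lemma 1(a), they can be matched only to jobs in these blocks. Hence
$$\sum_{v\in S}D[v]\;\le\; r_1+\dots+r_i\;=\;\sum_{v\in S}F[v].$$
Since $u\in S$ and $D[u]>F[u]$, some $v\in S$ has $D[v]<F[v]\le F[u]$. ∎

*Proof of Theorem 1.* Lemma 4 gives correctness. At each depth of Step 1, the calls work on vertex-disjoint subgraphs of $G$. By Proposition 1, they take $O((n^2+mn^{2/3})\log n)$ time in total. The same bound covers one round of Step 2 over all blocks, because the doubled graphs have altogether $2n$ vertices and at most $2m+n$ edges. By Lemmas 2 and 3, there are $O(\log n)$ depths and rounds. ∎

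**Remark.** The networks at one depth, or in one round, can be merged by identifying their sources and identifying their sinks. The whole algorithm thus needs $O(\log n)$ maximum flows on networks with $O(m+n)$ arcs. With [4] in place of Proposition 1, it runs in $(m+n)^{1+o(1)}$ time.

## 4 On publishing the lottery

For transparency, one may want to list the candidate matchings of each block before drawing, as in [14]. Alon [1] shows that a bipartite multigraph with $M$ edges and maximum degree $d$ can be partitioned into $d$ matchings in deterministic time $O(M\log M)$.

**Corollary 1.** *Within the time bound of Theorem 1, we can deterministically compute a list of matchings for each block such that the union of one uniformly chosen member of each list is maxmin-fair.*

*Proof.* For a block with no users or no jobs, list the empty matching. In any other block, replace each edge $e$ by $f(e)$ parallel copies. The resulting multigraph has $lr$ edges and maximum degree $d=\max(l,r)$. Partition it into $d$ matchings. Each user is covered by exactly $r$ of them, so (2) holds and the proof of Lemma 4 applies. The additional time over all blocks is $O(n^2\log n)$. ∎

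## 5 Related work

The closest work is that of García-Soriano and Bonchi [14], from which we take the problem, the target bound and the three-step outline. Bogomolnaia and Moulin [3] introduced the egalitarian lottery, and Roth, Sönmez and Ünver [20] extended it to general graphs. Li et al. [17] compute it using linear programming and parametric flow. Chang, Khare and Shmoys [5] recently revisited its polynomial-time computation, through successive worst-off groups and a decomposition of Birkhoff–von Neumann type.

Lexicographically optimal flows go back to Megiddo [18]. Algorithm 1 is a form of Fujishige's decomposition method [9] and of the Eisner–Severance scheme [7]. Lemma 4 is the usual tight-set argument from this literature. The plain scheme is commonly analyzed by counting $O(n)$ flow computations; see Beines et al. [2]. Better guarantees have been obtained by reusing push–relabel computations [12], or by a different reduction to maximum flow with logarithmic overhead [21]. Lemma 2 shows that the unmodified scheme already has logarithmic overhead for our networks.

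The idea of a product that shrinks by a factor of four is not ours. It appears in Radzik's analysis of Newton's method for fractional optimization [19], and in the shrinking-triangle analysis of the chord algorithm; see Daskalakis, Diakonikolas and Yannakakis [6]. Lemma 2 adapts it to the values of the final blocks.

The odd and even steps of Lemma 3 come from Gabow's edge-coloring method [10]. We follow a single random branch of that method, preserving expectations as in dependent rounding [13, 16]. Doubling a graph to make it regular is standard.

## 6 Conclusions

For bipartite graphs with the users on one side, splitting at the average gives a maxmin-fair lottery within the time bound of [14]. The minimality of the cuts puts the blocks in order, and this order yields both fairness and logarithmic depth. In particular, the splitting rule preferred in the experiments of [14] needs only logarithmically many rounds of flow computations.

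## Appendix A. Proofs for Section 2: the flow subroutine

A reader who accepts maximum flow as a subroutine, as [14] does, can skip this appendix. It shows that Theorem 1 needs neither recent flow algorithms nor dynamic trees. We adapt the method of Goldberg and Rao [15], using capacity scaling [11] to avoid the factor $\log(n^2/m)$ in their general bound. The count of arcs between layers is as in [8].

The *gap* of a flow is the maximum flow value minus its own value.

**Lemma 5.** *Given an integral flow in $N(H;\alpha,\beta)$ and a bound $K$ on its gap, we can find an integral flow with gap at most $K/2$ in $O(nK+(m+n)n^{2/3})$ time.*

*Proof.* Let $\nu=n+2$ and $h=\lceil2\nu^{2/3}\rceil$. If $K\le h$, use at most $h$ ordinary augmenting paths. Otherwise put $\Delta=\lceil K/h\rceil\le2K/h$.

Give every vertex a height, initially zero, so that each arc is ascending, horizontal or descending. A *residual* arc is one with positive residual capacity. We maintain the following invariant:

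> Every descending residual arc drops by exactly one and has residual capacity at most $2\Delta$.

At the start of a round, *select* all descending residual arcs and all horizontal arcs of residual capacity at least $\Delta$. Send one unit at a time along simple $s$–$t$ paths of selected residual arcs, until $\Delta$ units have been sent or no such path remains. If fewer than $\Delta$ were sent, let $Z$ be the set reachable from $s$ by selected residual arcs, and raise all heights in $Z$ by one. Note that $t\notin Z$. Stop after $h$ raises.

*The invariant.* Augmentations never increase the residual capacity of a descending arc. Within a round they increase that of a horizontal arc by at most $\Delta$. A raise increases the drop only on arcs leaving $Z$. A residual arc leaving $Z$ was not selected, so it is either ascending, or horizontal with residual capacity below $2\Delta$. The invariant is therefore preserved.

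*The final gap.* At the end, $s$ has height $h$ and $t$ has height $0$. For some $j\in\{1,\dots,h\}$, the heights $j-1$ and $j$ together hold at most $2\nu/h$ vertices. By the invariant, at most $(\nu/h)^2$ residual arcs leave the set of vertices of height at least $j$. The gap is thus at most
$$2\Delta(\nu/h)^2\le4K\nu^2/h^3\le K/2.$$

*The time.* At most $K$ units are sent in total, so there are at most $h+K/\Delta\le2h$ rounds. It suffices to implement a round in $O(m+n)$ time plus $O(n)$ per unit sent.

Compute the strongly connected components of the selected arcs. The selected arcs inside a component are horizontal, so none is saturated before $\Delta$ units have been sent. In each component, fix an in-tree and an out-tree with a common root.

Search the acyclic graph of components depth-first from the component of $s$, deleting an arc whenever the search retreats along it. On reaching the component of $t$, use the trees to expand the route into an $s$–$t$ walk of length $O(n)$. Shorten it to a simple path, send one unit, delete saturated arcs and restart from $s$. Every search step is charged to a deleted arc or to a unit sent, which gives the bound. ∎

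*Proof of Proposition 1.* Let $N_j=N(H;\lfloor\alpha/2^j\rfloor,\lfloor\beta/2^j\rfloor)$. For $j=\lceil\log_2 2n\rceil$, the zero flow is maximum in $N_j$.

Suppose we have an integral flow in $N_{j+1}$ with gap at most $n$. Its double is feasible in $N_j$. Each of the $n$ finite capacities of $N_j$ exceeds twice its previous value by at most one, so by max-flow/min-cut the new gap is at most $3n$. Two applications of Lemma 5 bring it below $n$.

On reaching $N_0$, a further $O(\log 2n)$ applications bring the gap below $1$, and hence to $0$. In all there are $O(\log 2n)$ applications, each with $K\le3n$ and so each taking $O(n^2+mn^{2/3})$ time. The vertices reachable from $s$ in the final residual network give a minimum cut. ∎
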